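\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{A counting proof of the locality-based bound\\ for coded computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master can evaluate a function at $k$ points despite $s$ straggling workers by replicating each evaluation, at a cost of $k(s+1)$ workers. Rudow, Rashmi, and Guruswami showed that queries adapted to the input points do better for $m$-variate polynomials of degree $s+1$. They proved that $k\frac{m+1}{m+2}(s+1)$ workers suffice when $m+2$ divides $k$ and the field has at least $m(s+2)+s+1$ elements. Their proof partitions the inputs into minimal dependent sets, constructs a curve from each dependency, and reduces to a scheme for homogeneous polynomials.

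We give a direct proof, over the same fields, from the fact that $m(m+2)$ homogeneous linear equations in $(m+1)^2$ unknowns have a nonzero solution. Any nonzero solution yields a scheme, so the proof needs no dependency among the inputs, no formula for a curve, and no preliminary homogeneous case. The same argument gives a more general bound. For every $k$, with $e=\lfloor mk/(m+1)\rfloor$, it shows that $(e+1)(s+1)$ workers suffice for polynomials of degree at most $s+1$, provided the field has at least $e(s+2)+s+1$ elements.
\end{abstract}

\section{Introduction}

A distributed computation is delayed whenever one of its workers is slow or fails. Replication protects against $s$ such ``stragglers,'' but multiplies the number of workers by $s+1$. Coded computation~\cite{lee} seeks the same protection at lower cost, by having the workers evaluate the function at encoded points.

For polynomials of degree $d$ and $k$ input points, Yu et al.~\cite{lcc} achieved $\min\{k(s+1),(k-1)d+s+1\}$ workers over sufficiently large fields. They also showed this to be optimal among linear schemes whose coefficients do not depend on the inputs. At $d=s+1$, such schemes therefore gain nothing over replication. The main result of Rudow, Rashmi, and Guruswami~\cite[Theorem~7]{rrg} is that this barrier can be passed when the encoding depends on the inputs. In $m$ variables, over a field with at least $m(s+2)+s+1$ elements, every $m+2$ inputs can be handled for the price of replicating $m+1$.

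This paper makes two contributions.

First, we give a simpler proof of that theorem. We ask for a low degree rational curve through the inputs, clear the denominator, and count unknowns. The resulting curve may miss some inputs. However, each missed input gives a common factor of the numerator and denominator. Cancelling that factor lowers the degree bound by one and frees $s+1$ workers, which is exactly enough to replicate the missed input. Thus the proof never has to examine how the inputs are arranged.

Second, the count applies to any number of inputs at once. For degree $s+1$, it saves $\lfloor\frac{k-1}{m+1}\rfloor(s+1)$ workers over replication, whereas the argument of~\cite{rrg} guarantees a saving of $\lfloor\frac{k}{m+2}\rfloor(s+1)$. This larger saving assumes a field whose size grows linearly with $k$.

Section~\ref{sec:main} contains the entire proof of both results. The subsections after it recover the companion theorems of~\cite{rrg} on homogeneous polynomials and on dependent inputs, with their original field sizes.

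\section{Background and Related Works}

We use the model of~\cite{rrg}. Throughout, $\F$ is a field, $m,k,d$ are positive integers, $s$ is a non-negative integer, and $[k]=\{1,\ldots,k\}$.

\textbf{Setting:} A master holds input points $X_1,\ldots,X_k\in\F^m$ and wants $f(X_1),\ldots,f(X_k)$, where $f$ belongs to a known class $\Fc$. It sends one point of $\F^m$ to each worker. These evaluation points may depend on the inputs and on $\Fc$, but not on $f$. Each worker returns the value of $f$ at its point, except that up to $s$ workers return nothing. The master must decode from whichever answers arrive.

\begin{definition}[Worker threshold~\cite{rrg}]
The \textbf{worker threshold} $w_{\Fc,k,s}$ is the least number of workers with which the master can succeed for all $k$-tuples of inputs, all $f\in\Fc$, and all sets of at most $s$ stragglers.
\end{definition}

Let $\Pc_d$ be the class of polynomials in $\F[x_1,\ldots,x_m]$ of total degree at most $d$, and let $\Hc_d$ be the class of homogeneous polynomials of degree $d$. Our schemes also handle tuples of such polynomials, by decoding each component separately. The degree of a vector $p\in\F[z]^m$ is the largest degree of its coordinates.

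\subsection{Related Works}

Recovering a polynomial along a curve is the standard method for local decoding of Reed-Muller codes~\cite{yekhanin}, and it underlies both~\cite{lcc} and~\cite{rrg}. The idea of lowering the degree of the curve by adapting it to the inputs is due to~\cite{rrg}. It was later extended to dependencies that hold in only some coordinates~\cite{cicc}; see the survey~\cite{survey}. Rational encoding functions with input-independent denominators appear in~\cite{csa} and, for approximate computation, in~\cite{bacc}.

Our linear system is classical. It is the linearized form of Cauchy's rational interpolation problem, and it has the shape of the Welch--Berlekamp equations~\cite{wb}. The vector version with a common denominator is used in decoding interleaved Reed-Solomon codes~\cite{bky} and in simultaneous rational function reconstruction. The count of unknowns is recorded, for example, in~\cite[Section~2.1]{glz}. It is also well known that a solution can fail to interpolate at nodes where its denominator vanishes, the so-called unattainable points (see~\cite{sw}). What we add is the application to the worker threshold, together with the observation that unattainable points cost no extra workers when $d=s+1$. None of the cited results is needed in our proofs.

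\subsection{The Existing Locality-Based Bound}
\label{sec:existing}

The proof in~\cite{rrg}, which is the only earlier one known to us, has three stages.
\begin{enumerate}
\item From a linear dependency among $r$ inputs with all coefficients nonzero, it constructs an explicit curve of degree at most $r-2$. It verifies that the curve meets a nonzero multiple of each input, and obtains a scheme for homogeneous polynomials \cite[Theorem~4]{rrg}.
\item It lifts the inputs to $\F^{m+1}$, homogenizes $f$, and simulates that scheme by queries to $f$ \cite[Theorem~6]{rrg}.
\item It partitions the lifted inputs into minimal dependent sets and a remainder, and replicates the remainder \cite[Theorem~7]{rrg}.
\end{enumerate}

The assumption $|\F|\ge m(s+2)+s+1$ appears in the paragraph preceding \cite[Theorem~7]{rrg}, and we treat it as part of the statement. Some such assumption is necessary. Every function on $\F_2^2$ is represented by a non-homogeneous cubic (add $x_1^3+x_1^2$ to its multilinear representation). With $s=2$, each of the four points must therefore be queried three times, which takes $12$ workers rather than $9$.

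\section{Improved Worker Threshold via Counting}

Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:homog}--\ref{sec:byz} treat homogeneous polynomials, dependent inputs, and byzantine workers. Section~\ref{sec:compare} compares the argument with that of~\cite{rrg}.

\subsection{Coded Computation of Multivariate Polynomials}
\label{sec:main}

We look for a curve $p(z)/q(z)$ that takes the value $X_i$ at a prescribed node $\beta_i$, but we impose only the linear conditions $p(\beta_i)=q(\beta_i)X_i$. Two examples, each with four points of $\mathbb{R}^2$ and $d=s+1$, show what can happen.

For the inputs $(i,1/i)$ with nodes $i=1,2,3,4$, one solution is $p=(z^2,1)$ and $q=z$. The polynomial $z^df(z,1/z)$ has degree at most $2d$, so $2d+s+1=3(s+1)$ workers recover it, and with it all four values.

For the inputs $(0,0),(1,0),(2,0),(0,1)$ with nodes $0,1,2,3$, one solution is $p=(z(z-3),0)$ and $q=z-3$. This curve misses the last input. After cancelling $z-3$ it is a line, which needs only $2(s+1)$ workers. Replicating the last input brings the total to $3(s+1)$ again.

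The general \textbf{rational curve scheme} is as follows.

\textbf{Input}: Arbitrary points $X_1,\ldots,X_k\in\F^m$ and a number $s$ of stragglers. Put $d=s+1$ and $e=\lfloor mk/(m+1)\rfloor$.

\textbf{Evaluation points}: Fix distinct $\beta_1,\ldots,\beta_k\in\F$. Take any $p\in\F[z]^m$ and $q\in\F[z]$ of degree at most $e$, not both zero, such that
\begin{equation}
\label{eq:key}
p(\beta_i)=q(\beta_i)X_i\qquad\text{for all } i\in[k].
\end{equation}
Let $U=\{i\in[k] : q(\beta_i)=0\}$ and $u=|U|$. Divide $p$ and $q$ by $g=\prod_{i\in U}(z-\beta_i)$ to obtain $\bar p$ and $\bar q$. Send each $X_i$ with $i\in U$ to $s+1$ workers. Choose $(e-u)d+s+1$ distinct elements $\gamma\in\F$ with $\bar q(\gamma)\neq0$, and for each of them send $\bar p(\gamma)/\bar q(\gamma)$ to one worker.

\textbf{Decoding}: For $i\in U$, read $f(X_i)$ from a surviving replica. Multiply the answer received for each $\gamma$ by $\bar q(\gamma)^d$, and interpolate these values by a polynomial $h$ of degree at most $(e-u)d$. For $i\notin U$, output $h(\beta_i)/\bar q(\beta_i)^d$.

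\begin{theorem}
\label{thm:general}
Let $e=\lfloor mk/(m+1)\rfloor$ and $|\F|\ge e(s+2)+s+1$. For any $k$ inputs in $\F^m$ and any $f\in\Pc_{s+1}$, the rational curve scheme computes $f(X_1),\ldots,f(X_k)$ with $(e+1)(s+1)$ workers, of which up to $s$ may straggle.
\end{theorem}

\begin{IEEEproof}
The nodes exist because $e\ge\lfloor k/2\rfloor$ and so $|\F|\ge 2e+1\ge k$. System~\eqref{eq:key} consists of $mk$ homogeneous linear equations in $(m+1)(e+1)>mk$ unknown coefficients, so it has a nonzero solution. In it $q\ne0$, since otherwise every coordinate of $p$ would have $k>e$ roots and $p$ would vanish too.

By~\eqref{eq:key}, both $p$ and $q$ vanish at $\beta_i$ for $i\in U$. Hence $u\le e$, and $\bar p,\bar q$ are polynomials of degree at most $e-u$. For $i\notin U$ we have $\bar q(\beta_i)\neq0$ and $\bar p(\beta_i)/\bar q(\beta_i)=X_i$. Since $\bar q$ has at most $e$ roots, at least $ed+s+1$ choices of $\gamma$ are available.

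Now consider
\begin{equation}
\label{eq:h}
h=\bar q^{\,d}\,f(\bar p/\bar q).
\end{equation}
Each monomial of $f$ contributes a constant times a product of $d$ factors, each of which is $\bar q$ or a coordinate of $\bar p$. So $h$ is a polynomial of degree at most $(e-u)d$. The decoder obtains at least $(e-u)d+1$ of its values and therefore recovers it. For $i\notin U$ it then outputs $h(\beta_i)/\bar q(\beta_i)^d=f(X_i)$, and for $i\in U$ some replica survives. As $d=s+1$, the number of workers is
\[
u(s+1)+(e-u)d+s+1=(e+1)(s+1),
\]
whatever the value of $u$.
\end{IEEEproof}

For $m+2$ inputs we have $e=m$, and the count above reads $(m+1)^2>m(m+2)$. This case gives the main theorem of~\cite{rrg}.

\begin{theorem}[Improved worker threshold; {\cite[Theorem~7]{rrg}}]
\label{thm:main}
If $(m+2)\mid k$ and $|\F|\ge m(s+2)+s+1$, then
\[
w_{\Pc_{s+1},k,s}\le k\,\frac{m+1}{m+2}\,(s+1).
\]
\end{theorem}

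\begin{IEEEproof}
Apply Theorem~\ref{thm:general} to consecutive groups of $m+2$ inputs. Each group uses $(m+1)(s+1)$ workers, and at most $s$ of them straggle.
\end{IEEEproof}

\subsection{Coded Computation of Homogeneous Polynomials}
\label{sec:homog}

For $f\in\Hc_d$ we have $f(cX)=c^df(X)$, so no denominator is needed. The values $q(\beta_i)$ in~\eqref{eq:key} can then be replaced by free unknowns.

\begin{theorem}[Homogeneous polynomials; {\cite[Theorem~5]{rrg}}]
\label{thm:homog}
If $(m+1)\mid k$ and $|\F|\ge m(s+1)$, then $w_{\Hc_{s+1},k,s}\le k\frac{m}{m+1}(s+1)$.
\end{theorem}

\begin{IEEEproof}
By grouping, assume $k=m+1$, and put $d=s+1$. If $s=0$, then $f$ is linear and it suffices to query a basis of $\F^m$. Otherwise $|\F|\ge2m\ge k$, and we fix distinct nodes $\beta_1,\ldots,\beta_k$. Since $f(0)=0$ is known, we may replace any zero input by a nonzero one.

The system $p(\beta_i)=\lambda_iX_i$ for $i\in[k]$, with $\deg p\le m-1$ and $\lambda_i\in\F$, has $m^2+m$ equations and $m^2+m+1$ unknowns. Take a nonzero solution. Then $p\neq0$, because the $X_i$ are nonzero. Let $U=\{i:\lambda_i=0\}$ and define $u$, $g$, and $\bar p=p/g$ as before. Then $u\le m-1$, and $h=f(\bar p)$ has degree at most $(m-1-u)d$. It is recovered by querying $\bar p(\gamma)$ at $(m-u)(s+1)\le|\F|$ distinct values of $\gamma$. For $i\notin U$, the identity $h(\beta_i)=(\lambda_i/g(\beta_i))^df(X_i)$ determines $f(X_i)$. Replicating the other $u$ inputs brings the total to $m(s+1)$ workers.
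\end{IEEEproof}

\subsection{Linear Dependencies in Input Points}
\label{sec:dep}

The two intermediate theorems of~\cite{rrg} concern inputs with a given dependency, and they allow any degree $d$. We have not needed them, but their bounds follow from the same decoders, because a dependency supplies a solution of~\eqref{eq:key} with $U$ empty. The solution below is a symmetric variant of the curve in~\cite{rrg}. It is the barycentric interpolant~\cite{sw} whose weights are the coefficients of the dependency.

\begin{theorem}[Dependent inputs; cf.\ {\cite[Theorems~4 and~6]{rrg}}]
\label{thm:dep}
Let $k\ge2$ and $n=(k-2)d+s+1$. Suppose $\sum_{i=1}^k a_iX_i=0$ with every $a_i\in\F\setminus\{0\}$. Then $n$ workers suffice to compute $f(X_1),\ldots,f(X_k)$ despite $s$ stragglers in each of the following cases:
\begin{enumerate}
\item[(a)] $f\in\Hc_d$ and $|\F|\ge n$;
\item[(b)] $f\in\Pc_d$, $\sum_i a_i=0$, and $|\F|\ge n+k-2$.
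\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose first that $n\ge k$. Fix distinct nodes $\beta_1,\ldots,\beta_k$ and put
\[
(p,q)=\sum_{i=1}^k a_i\,(X_i,1)\prod_{j\ne i}(z-\beta_j).
\]
Then~\eqref{eq:key} holds, and no $q(\beta_i)$ is zero. The coefficient of $z^{k-1}$ in $(p,q)$ is $(0,\sum_i a_i)$. Thus $\deg p\le k-2$, and in case (b) also $\deg q\le k-2$. In case (a), query $p(\gamma)$ at $n$ distinct values of $\gamma$ and let $h=f(p)$. In case (b), query $p(\gamma)/q(\gamma)$ at $n$ distinct non-roots of $q$ and let $h=q^df(p/q)$. In both cases $h$ is a polynomial of degree at most $(k-2)d$, so any $n-s$ answers determine it, and $h(\beta_i)=q(\beta_i)^df(X_i)$.

Since $n-k=(k-2)(d-1)+s-1$, the only remaining possibility is $s=0$ and $n=k-1$, with $d=1$ or $k=2$. Query $X_1,\ldots,X_{k-1}$. If $d=1$, use $\sum_i a_if(X_i)=0$. If $k=2$, use $f(X_2)=(-a_1/a_2)^df(X_1)$, which holds in case (b) because there $a_1=-a_2$ and $X_1=X_2$.
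\end{IEEEproof}

\subsection{Coded Computation with Byzantine Workers}
\label{sec:byz}

As in~\cite{rrg}, one may also allow up to $b$ workers to return wrong answers. The usual minimum distance argument covers this setting.

\begin{remark}
Evaluation points that tolerate $s+2b$ stragglers also tolerate $s$ stragglers together with $b$ wrong answers. Indeed, two functions in the class that each match all but $b$ of the received answers agree on all but at most $s+2b$ of the queries, and so they agree at the inputs. The worker bounds of Theorems~\ref{thm:general}--\ref{thm:dep} therefore hold in this setting, with $s$ replaced by $s+2b$ in both the hypotheses and the bounds.
\end{remark}

\subsection{Comparison to Existing Proof}
\label{sec:compare}

The proof of Theorem~\ref{thm:main} shares its last step with~\cite{rrg}: it interpolates along a curve while avoiding the roots of a denominator. The polynomial~\eqref{eq:h} is the homogenization of $f$ evaluated along that curve. The simplification lies in what comes before this step. Of the ingredients listed in Section~\ref{sec:existing}, we use neither the dependent sets, nor the explicit curve and its scaling factors, nor the intermediate homogeneous scheme and its simulation. They are replaced by one count and the cancellation of a common factor.

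The count also finds savings that a partition into dependent sets does not. Take $k=2m+3$ inputs of which every $m+1$ are affinely independent. They do not contain two disjoint affinely dependent sets, so the partition scheme of~\cite{rrg} for $\Pc_{s+1}$ uses $(k-1)(s+1)$ workers. Theorem~\ref{thm:general} uses $(k-2)(s+1)$, provided $|\F|\ge2m(s+2)+s+1$. In general,
\[
e+1=k-\left\lfloor\frac{k-1}{m+1}\right\rfloor\le k-\left\lfloor\frac{k}{m+2}\right\rfloor .
\]
We do not claim that Theorem~\ref{thm:general} is optimal. For instance, when $m$ and $s$ are fixed and $k$ is very large, it is cheaper to interpolate $f$ itself.

\section{Conclusion}

For polynomials of degree at most $s+1$, the worker bound of Rudow, Rashmi, and Guruswami follows from an underdetermined linear system, under their original field size assumption. Every nonzero solution gives a scheme of the same cost, because each input that the curve misses frees enough workers to replicate it. When the field size grows linearly with $k$ as in Theorem~\ref{thm:general}, solving one system for all the inputs raises the guaranteed saving from $\lfloor k/(m+2)\rfloor(s+1)$ to $\lfloor(k-1)/(m+1)\rfloor(s+1)$ workers.

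\begin{thebibliography}{99}

\bibitem{lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

\bibitem{lcc}
Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019. arXiv:1806.00939.

\bibitem{rrg}
M.~Rudow, K.~V. Rashmi, and V.~Guruswami, ``A locality-based approach for coded computation,'' arXiv:2002.02440, 2020.

\bibitem{yekhanin}
S.~Yekhanin, ``Locally decodable codes,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~6, no.~3, 2012.

\bibitem{cicc}
M.~Rudow, N.~Charalambides, A.~O. Hero, and K.~V. Rashmi, ``Compression-informed coded computing,'' in \emph{Proc. IEEE ISIT}, 2023.

\bibitem{survey}
N.~Charalambides and A.~Mazumdar, ``Approximate distributed coded computing: Polynomial codes and randomized sketching,'' arXiv:2605.16744, 2026.

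\bibitem{csa}
Z.~Jia and S.~A. Jafar, ``Cross subspace alignment codes for coded distributed batch computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021.

\bibitem{bacc}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' arXiv:2009.08327, 2020.

\bibitem{wb}
L.~R. Welch and E.~R. Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4,633,470, 1986.

\bibitem{bky}
D.~Bleichenbacher, A.~Kiayias, and M.~Yung, ``Decoding of interleaved Reed Solomon codes over noisy data,'' in \emph{Proc. ICALP}, 2003.

\bibitem{glz}
E.~Guerrini, R.~Lebreton, and I.~Zappatore, ``On the uniqueness of simultaneous rational function reconstruction,'' arXiv:2002.08748, 2020.

\bibitem{sw}
C.~Schneider and W.~Werner, ``Some new aspects of rational interpolation,'' \emph{Math. Comp.}, vol.~47, pp.~285--299, 1986.

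\end{thebibliography}

\end{document}
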